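\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Reg}{\overline{Reg}_T}
\newcommand{\Act}{\mathcal T}

\title{A Best-of-Both-Worlds Algorithm for Bandits\\ with Constant Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for $K$-armed bandits that performs $\Ocal(1)$ operations per round in the worst case and has optimal regret, up to constants, in both adversarial and stochastic environments. Its pseudo-regret after $T$ rounds is $\Ocal(\sqrt{KT})$ in the former and $\Ocal(\sum_{i\neq i^*}\log T/\Delta_i)$ in the latter, where $\Delta_i$ are the gaps. Earlier algorithms with these guarantees spend $\Omega(K)$ operations per round. The result extends to semi-bandits in which $m\le K/2$ arms are played at a time. There we obtain $\Ocal(\sqrt{mKT})$ adversarial regret, logarithmic stochastic regret, and robustness to corruption with $\Ocal(m)$ operations per round. We also show that $\Omega(m)$ operations per round are necessary for this regret. The algorithm updates only arms that it plays. It uses control of the drift of the playing distribution, a technique from bandits with delayed feedback, to turn samples from an outdated distribution into exact samples from the current one.
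\end{abstract}

\section{Introduction}

In many applications of multi-armed bandits the number of arms $K$ is large and the time available for one decision is short. The learner also rarely knows whether the losses are stochastic or adversarial. The second difficulty is addressed by best-of-both-worlds algorithms \citep{bubeck2012,wei2018}. In particular, Tsallis-INF \citep{audibert2009,zimmert2021} has optimal regret in both regimes, and \citet{zimmert2019} obtained a counterpart for semi-bandits. Tsallis-INF plays arm $i$ with probability proportional to $(\hat L_{t,i}-\lambda_t)^{-2}$, where $\hat L_{t,i}$ is a cumulative loss estimate and $\lambda_t$ solves a normalization equation involving all the arms. One observation changes all $K$ probabilities, and the equation has to be solved again.

Several works have sought the same guarantees with simpler computation. \citet{honda2023} proved them for Follow The Perturbed Leader (FTPL), which solves no equation but needs $\Ocal(K^2)$ expected time per round to estimate losses. \citet{chen2025} reduced this to $\Ocal(K\log K)$. For semi-bandits with $m$ arms per round, \citet{zhan2025} gave near-optimal bounds for FTPL, and \citet{chen2026} gave optimal ones at a cost of $\Ocal(mK(\log(K/m)+1))$. \citet{marinov2024} found a closed-form variant of Tsallis-INF, which still updates every coordinate. The recent algorithm of \citet{zhang2026}, which adds an optimal first-order bound, takes $\Ocal(K\log(1/\epsilon))$ time for bisection to accuracy $\epsilon$. All of these methods take time at least linear in $K$.

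Faster algorithms are known if one of the two worlds is given up. \citet{tzeng2024} solve stochastic matroid semi-bandits in sublinear time. \citet{sato2025} point out that EXP3 can be run in constant time per round, but its regret bound is $\Ocal(\sqrt{KT\log K})$ and it has no logarithmic guarantee. To our knowledge, it has been open how much computation optimal regret requires, even in the adversarial regime alone. We answer this question up to constants.

Our starting point is the work of \citet{masoudian2022} on delayed feedback. Their key lemma says that, with suitable tuning, no arm's probability grows by more than a factor of two while an observation is outstanding. Slow computation is a form of delay, so one could run their algorithm and spread each recomputation over $d$ rounds. This saves time, but their stochastic bound then acquires a term $\sum_{i\ne i^*}d/(\Delta_i\log K)$. Moreover, constant time requires $d=\Omega(K)$, and the $\Omega(\sqrt{dT\log K})$ lower bound for delayed feedback \citep{cesa2016} rules out minimax regret along this route.

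We use drift control in another way: we delay the \emph{sampler} and leave the feedback undelayed. Random proposals are prepared in advance from an old snapshot of the weights. If every weight is within a constant factor of its snapshot, then two proposals can be combined into an exact sample from the current weights. For the snapshot to be maintainable, only a few weights may change in a round. We achieve this by dropping the normalization and steering the total weight with one bit of feedback. The contributions are as follows.

\begin{enumerate}
\item For multi-armed bandits we obtain $\Ocal(\sqrt{KT})$ adversarial and $\Ocal(\sum_{i\ne i^*}\log T/\Delta_i)$ stochastic regret with $\Ocal(1)$ operations per round. The time bound holds in every round and for every outcome of the random draws. The horizon need not be known.
\item For semi-bandits with $m\le K/2$ arms per round we obtain $\Ocal(\sqrt{mKT})$ adversarial regret and logarithmic stochastic regret, with square-root dependence on the amount of corruption, using $\Ocal(m)$ operations per round.
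\item We show that $\Ocal(\sqrt{mKT})$ regret requires $\Omega(m)$ operations per round on average, even if announcing an action is free.
\end{enumerate}

Several ingredients have precedents. Replacing a constraint by a distance penalty is the idea of a reduction by \citet{cutkosky2018}. Our shrinkage term is an importance-weighted form of dual stabilization \citep{fang2020}, and it plays a role similar to the bias term of \citet{marinov2024}. The separate treatment of weights near one follows \citet{zimmert2019}. The regret analysis uses potentials \citep{abernethy2015} and self-bounding \citep{wei2018,zimmert2021}. Our correction step is related to the way pairwise imitation produces replicator dynamics \citep{schlag1998}. General dynamic samplers \citep{hagerup1993,matias2003} draw a single item in constant \emph{expected} time. Drift control gives us a worst-case bound, which also covers sets of arms.

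\section{Problem Setting}

There are $K$ arms and an integer $1\le m\le K/2$. In round $t$ the environment selects $\ell_t\in[0,1]^K$, possibly at random and as a function of past losses and actions. The learner selects a set $A_t\subseteq[K]$ of size $m$, observes $\ell_{t,i}$ for $i\in A_t$, and suffers their sum. The case $m=1$ is the multi-armed bandit. The pseudo-regret is
\[
\Reg=\max_{|S|=m}\Reg(S),\qquad \Reg(S)=\E\Big[\sum_{t=1}^T\Big(\sum_{i\in A_t}\ell_{t,i}-\sum_{i\in S}\ell_{t,i}\Big)\Big].
\]

Let $\mu_t$ be the conditional mean of $\ell_t$ given the past. Take a vector $\mu\in[0,1]^K$ whose sorted entries satisfy $\mu_{(m)}<\mu_{(m+1)}$, and let $S^*$ be the set of its $m$ smallest coordinates. The gaps and the amount of corruption are
\[
\Delta_i=\begin{cases}\mu_i-\mu_{(m)},&i\notin S^*,\\ \mu_{(m+1)}-\mu_i,&i\in S^*,\end{cases}
\qquad
C=\E\Big[\sum_{t=1}^T\max_{|S|=m}\sum_{i\in S}|\mu_{t,i}-\mu_i|\Big].
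\]
The stochastic regime with a unique best action corresponds to $C=0$. The learner knows none of $\mu$, $C$ and $T$.

We count operations in the unit-cost model over the reals. An operation is an addition, subtraction, multiplication, division, square root, comparison, memory access, rounding to an integer, or uniform draw from $[0,1)$. Rounding is used only for indices and counters.

\paragraph{Additional Notation:} We write $y^+=\max\{y,0\}$ and $\mathbf 1(\cdot)$ for the indicator of an event. The indicator vector of a set $S$ is $u^S$. The symbol $\E_t$ denotes expectation given $\ell_1,\dots,\ell_t$ and the random draws used to choose the actions before round $t$. All constants hidden by $\Ocal(\cdot)$ are absolute.

\section{Algorithm}

\paragraph{Weights.} Arm $i$ has a score $y_{t,i}\in\mathbb R$ and a weight $x_{t,i}=G(y_{t,i})\in(0,1)$, where
\[
G(y)=\begin{cases}\frac12(1+y)^{-2},&y\ge0,\\[2pt] 1-\frac12(1-y)^{-3},&y\le0.\end{cases}
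\]
The function $G$ is decreasing, and its right tail is that of Tsallis-INF. Initially $y_{1,i}=\sqrt{K/(2m)}-1$, so that $x_{1,i}=m/K$. The weights are never normalized. We define
\[
W_t=\sum_{i=1}^Kx_{t,i},\qquad p_{t,i}=x_{t,i}\min\Big\{1,\frac m{W_t}\Big\},\qquad s_t=\begin{cases}+1,&W_t>m,\\-1,&W_t\le m.\end{cases}
\]

A round is either \emph{idle} or \emph{active}. In an idle round the learner plays $\{1,\dots,m\}$ and changes no score. In an active round it draws a set $B_t$ of at most $m$ arms that contains each arm $i$ with probability $p_{t,i}$. It completes $B_t$ to $A_t$ with arms from $\{1,\dots,m\}$ and sets
\begin{equation}\label{eq:update}
y_{t+1,i}=y_{t,i}+\eta_t\,\frac{\mathbf 1(i\in B_t)}{p_{t,i}}\,\big(\ell_{t,i}+s_t-\kappa_ty_{t,i}\big).
\end{equation}
With $\tau_0=\lceil10^4K/m\rceil$, the rates are
\[
\tau_t=\tau_0+1+\#\{\text{active rounds before }t\},\qquad \eta_t=\frac1{100\sqrt{\tau_t}},\qquad\kappa_t=\frac{100}{\sqrt{\tau_t}}.
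\]
The term $s_t$ replaces normalization, and $-\kappa_ty_{t,i}$ replaces the rescaling caused by a decreasing learning rate. Both would ordinarily affect all arms. Here they are importance-weighted together with the loss, so arms outside $B_t$ are left alone.

\paragraph{Windows.} The first $\lceil K/m\rceil$ rounds are idle and are used for initialization. The remaining rounds are divided into windows $n=1,2,\dots$ of lengths
\[
d_n=\lceil\Lambda_n/m\rceil,\qquad\Lambda_n=\lceil\log_2(\tau_0+n)\rceil.
\]
Let $x^{(n)}$ be the weight vector at the start of window $n$, let $x^{(0)}=x^{(1)}$, and put $\rho=1.04$. A round $t$ of window $n$ is active if and only if
\begin{equation}\label{eq:active}
\rho^{-2}\le x_{t,i}/x^{(n)}_i\le\rho^2\quad\text{for all }i.
\end{equation}
Thus every window begins with an active round, and after an idle round the rest of the window is idle. The \emph{snapshot} for window $n$ is the vector $\bar x$ obtained by rounding each coordinate of $x^{(n-1)}$ down to an integer power of $\rho$. It is determined a full window before it is needed.

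\paragraph{Sampling.} Call arm $i$ \emph{heavy} if $\bar x_i>1/4$ and \emph{light} otherwise. Let $M$ be the sum of $\bar x_i$ over the light arms. Partition $[0,M)$ into intervals of lengths $\bar x_i$, one for each light arm, with arms of equal $\bar x_i$ placed consecutively. Cut $[0,M)$ also into $24m$ strata of equal length $h=M/(24m)$. A \emph{proposal} $\xi$ is formed by drawing an independent uniform point in each stratum and setting
\[
\xi_i=h\cdot\#\{\text{points in the interval of arm }i\}.
\]

Each active round uses two fresh independent proposals $\xi,\xi'$. With all sums taken over light arms, let
\[
r_i=\frac{x_{t,i}}{\bar x_i},\qquad\bar r=\frac1M\sum_ix_{t,i},\qquad\hat r=\frac1M\sum_i\xi_ir_i,\qquad\hat r'=\frac1M\sum_i\xi'_ir_i,
\]
and define the sparse vector
\begin{equation}\label{eq:pi}
\pi_i=\begin{cases}x_{t,i},&i\text{ heavy},\\ \frac12\xi_i(r_i+\bar r-\hat r')+\frac12\xi_i'(r_i+\bar r-\hat r),&i\text{ light}.\end{cases}
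\end{equation}
Each proposal cancels the error in the total mass of the other. If there are no light arms, no proposals are needed.

Finally we apply systematic sampling \citep{madow1949}. Lay half-open intervals of lengths $\pi_i\min\{1,m/W_t\}$ end to end starting from $0$, and draw $\omega$ uniformly from $[0,1)$. The set $B_t$ consists of the arms whose intervals contain one of $\omega,\omega+1,\dots,\omega+m-1$. Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{Local updates with a delayed sampler}\label{alg}
\DontPrintSemicolon
During $\lceil K/m\rceil$ idle rounds, initialize the scores and draw $2d_1$ proposals for window $1$\;
\For{$n=1,2,\dots$}{
 \For{each of the $d_n$ rounds $t$ of window $n$}{
  \eIf{\eqref{eq:active} holds}{
   Take two unused proposals for window $n$ and compute $\pi$ by \eqref{eq:pi}\;
   Draw $B_t$ by systematic sampling, complete it to $A_t$, and play $A_t$\;
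   Apply \eqref{eq:update} to the arms of $B_t$ and update the total weight\;
  }{Play $\{1,\dots,m\}$\;}
  Do a $1/d_n$ share of the work of preparing $2d_{n+1}$ proposals for window $n+1$\;
 }
}
\end{algorithm}

\section{Best-of-both-worlds Regret and Time Bounds for Algorithm~\ref{alg}}

We state the result for general $m$ and then specialize it to multi-armed bandits.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} performs $\Ocal(m)$ operations in every round, for all losses and all outcomes of its random draws. For every $T\ge2$ and every environment,
\[
\Reg=\Ocal\big(\sqrt{mKT}\big).
\]
At the same time, for every $\mu$ with $\mu_{(m)}<\mu_{(m+1)}$,
\[
\Reg=\Ocal\big(R+\sqrt{RC}\big),\qquad\text{where}\quad R=\sum_{i\notin S^*}\frac{\log T}{\Delta_i}+\sum_{i\in S^*}\frac1{\Delta_i}.
\]
\end{theorem}

For $m=1$ the second sum in $R$ equals $\max_{i\ne i^*}1/\Delta_i$, which gives the following.

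\begin{corollary}
For multi-armed bandits, Algorithm~\ref{alg} performs $\Ocal(1)$ operations in every round and satisfies $\Reg=\Ocal(\sqrt{KT})$. In the stochastic regime with a unique best arm $i^*$ it also satisfies $\Reg=\Ocal(\sum_{i\ne i^*}\log T/\Delta_i)$.
\end{corollary}

The adversarial bound is minimax optimal up to a constant \citep{auer2002,lattimore2018}. For Bernoulli losses with means bounded away from $0$ and $1$, the coefficient of $\log T$ matches the lower bound of \citet{anantharam1987} up to a constant. Section~\ref{sec:lower} shows that the running time is optimal as well.

\section{Proof of Theorem~\ref{thm:main}}

We treat the stochastic bound, the adversarial bound and the running time in this order. The lemmas are proved in the appendices. Throughout, $\Act$ is the set of active rounds up to $T$.

\subsection{Stochastic Bound}

We first bound the effect of a single update.

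\begin{lemma}[One step]\label{lem:step}
For any losses and any sets $B_t$, the following hold for all $t$ and $i$:
\begin{enumerate}
\item[(a)] $W_t\le3m$, $\ |y_{t,i}|\le3/\kappa_t$, and $x_{t,i}\ge1/\tau_t$;
\item[(b)] $|y_{t+1,i}-y_{t,i}|\le0.012\,(1+y_{t,i}^+)$;
\item[(c)] $|\log(x_{t+1,i}/x_{t,i})|\le\min\{\log\rho,\ (\tau_tx_{t,i})^{-1/2}\}$.
\end{enumerate}
\end{lemma}

The next lemma controls the drift over whole windows. It is our counterpart of the key lemma of \citet{masoudian2022}, but it has to be two-sided.

\begin{lemma}[The Key Lemma]\label{lem:key}
\leavevmode
\begin{enumerate}
\item[(a)] In every active round, $\frac23\bar x_i\le x_{t,i}\le\frac43\bar x_i$ for all $i$.
\item[(b)] The expected number of idle rounds after initialization is $\Ocal(1/m)$.
\end{enumerate}
\end{lemma}

Part (a) is enforced by \eqref{eq:active}, and part (b) says that enforcing it is almost free. An arm of large weight moves too slowly to violate \eqref{eq:active} within a window. An arm of small weight would have to be drawn three times in one window, which is rare. The proof is in Appendix~\ref{app:key}. Part (a) is what makes the sampler exact.

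\begin{lemma}[Sampling]\label{lem:sample}
In every active round, $\pi\in[0,1]^K$ has at most $60m$ nonzero entries, $|B_t|\le m$, and $\E_t[\mathbf 1(i\in B_t)]=p_{t,i}$ for all $i$.
\end{lemma}

We now pass from the pseudo-regret to a surrogate defined by the unnormalized weights:
\begin{equation}\label{eq:surrogate}
V(S)=\E\sum_{t\in\Act}\sum_{i=1}^K(x_{t,i}-u^S_i)(\ell_{t,i}+s_t)=\E\sum_{t\in\Act}\Big(\langle x_t-u^S,\ell_t\rangle+|W_t-m|\Big).
\end{equation}
By Lemma~\ref{lem:sample}, $\E_t|B_t|=\min\{W_t,m\}$ in an active round. Each arm of $A_t\setminus B_t$ costs at most one, so
\[
\E_t\sum_{i\in A_t}\ell_{t,i}\le\langle p_t,\ell_t\rangle+(m-W_t)^+\le\langle x_t,\ell_t\rangle+|W_t-m|.
\]
An idle round costs at most $m$. Initialization therefore costs at most $2K$, and the other idle rounds cost $\Ocal(1)$ in expectation by Lemma~\ref{lem:key}(b). Hence, for every $S$,
\begin{equation}\label{eq:regV}
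\Reg(S)\le V(S)+\Ocal(K).
\end{equation}
The surrogate can be bounded one arm at a time.

\begin{lemma}[Stability and penalty]\label{lem:potential}
For every $S$ of size $m$ we have $V(S)\le2\cdot10^4K+203\,Q(S)$, where
\[
Q(S)=\E\sum_{t\in\Act}\frac1{\sqrt{\tau_t}}\Big(\sum_{i\notin S}x_{t,i}^{1/2}+\sum_{i\in S}(1-x_{t,i})^{2/3}\Big).
\]
\end{lemma}

\paragraph{Self Bounding Analysis:} Write $u^*=u^{S^*}$ and
\[
Z=\E\sum_{t\in\Act}\sum_{i=1}^K\Delta_i|x_{t,i}-u^*_i|.
\]
Let $\theta=(\mu_{(m)}+\mu_{(m+1)})/2\in[0,1]$. For every $i$, the number $\mu_i-\theta$ has the sign of $x_{t,i}-u_i^*$ and absolute value at least $\Delta_i/2$. Thus
\[
\langle x_t-u^*,\mu\rangle+|W_t-m|=\sum_i(x_{t,i}-u^*_i)(\mu_i-\theta)+\theta(W_t-m)+|W_t-m|\ge\frac12\sum_i\Delta_i|x_{t,i}-u_i^*|.
\]
The vector $x_t/3$ has entries in $[0,1]$ and sum at most $m$. It follows that
\[
|\langle x_t-u^*,\mu_t-\mu\rangle|\le4\max_{|S|=m}\sum_{i\in S}|\mu_{t,i}-\mu_i|.
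\]
Both $x_t$ and the event $t\in\Act$ are determined before round $t$, so $\ell_t$ may be replaced by $\mu_t$ in \eqref{eq:surrogate}. We obtain
\begin{equation}\label{eq:selfbound}
V(S^*)\ge Z/2-4C.
\end{equation}

\begin{lemma}\label{lem:Q}
$Q(S^*)\le4\sqrt{RZ}$.
\end{lemma}

Since $\Delta_i\le1$ and $\log T\ge1/2$, we have $K\le\sum_i1/\Delta_i\le2R$. Combining \eqref{eq:selfbound} with Lemmas~\ref{lem:potential} and~\ref{lem:Q} gives
\[
Z/2\le4C+4\cdot10^4R+812\sqrt{RZ}.
\]
Therefore $Z=\Ocal(R+C)$, and Lemma~\ref{lem:Q} gives $Q(S^*)=\Ocal(R+\sqrt{RC})$.

Under corruption, a set $S$ attaining the maximum in $\Reg$ may differ from $S^*$. Let $D$ be the symmetric difference of the two sets. The expected total loss of $S$ is at most that of $S^*$, so
\[
2C\ge T\langle u^S-u^*,\mu\rangle=T\sum_{i\in D}|\mu_i-\theta|\ge\frac T2\sum_{i\in D}\Delta_i.
\]
By the Cauchy--Schwarz inequality, $|D|^2T\le T\sum_{i\in D}\Delta_i\sum_{i\in D}\Delta_i^{-1}\le8CR$. The values $\tau_t$ for $t\in\Act$ are distinct positive integers, so $\sum_{t\in\Act}\tau_t^{-1/2}\le2\sqrt T$. Consequently,
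\[
Q(S)\le Q(S^*)+2|D|\sqrt T=\Ocal(R+\sqrt{RC}).
\]
Lemma~\ref{lem:potential} and \eqref{eq:regV} now give the second regret bound of the theorem.

\subsection{Adversarial Bound}

For every $S$, the sum in parentheses in $Q(S)$ is at most $\sqrt{KW_t}+m\le3\sqrt{mK}$. Hence $Q(S)\le6\sqrt{mKT}$, and Lemma~\ref{lem:potential} and \eqref{eq:regV} give $\Reg=\Ocal(\sqrt{mKT}+K)$. If $K\le mT$, then $K\le\sqrt{mKT}$. Otherwise $\Reg\le mT\le\sqrt{mKT}$.

\subsection{Running Time}

\paragraph{Playing a round.} Each proposal is stored as a list of at most $24m$ triples $(i,\xi_i,\bar x_i)$. We also store $M$ and the list of heavy arms for the current window. The value $\bar r$ is found by subtracting the current weights of the heavy arms from $W_t$ and dividing by $M$. Repeated indices are merged through a scratch array of length $K$, whose used cells are cleared afterwards. By Lemma~\ref{lem:sample}, computing $\pi$, $B_t$ and $A_t$ takes $\Ocal(m)$ operations. So does updating the scores, the weights and $W_t$.

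To check \eqref{eq:active}, we save an arm's weight, tagged with the window index, just before its first update in a window. Only arms that have just been updated need to be compared with their saved values. Each update is also appended to a log as a pair (arm, new weight).

\paragraph{Preparing a window.} Class $j$ consists of the arms whose rounded weight is $\rho^{-j}$. Each class is kept in an array, and each arm records its class and position. An arm is moved in $\Ocal(1)$ operations by swapping it with the last element of its old array and appending it to the new one. At the start of window $n$ the classes describe $x^{(n-1)}$. During window $n$ we do the following.
\begin{enumerate}
\item Replay the log of window $n-1$, which is empty for $n=1$, so that the classes describe $x^{(n)}$. The log has at most $md_n$ entries. By Lemma~\ref{lem:step}(c), each entry changes a class index by at most one.
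\item List the heavy arms, and compute $M$ and the left endpoint in $[0,M)$ of each light class. At the start of window $n$ we have $\tau_t\le\tau_0+nd_n\le(\tau_0+n)^2$. By Lemma~\ref{lem:step}(a), only the first $\Ocal(\Lambda_n)$ classes can be nonempty.
\item Merge the boundaries of the classes and the strata, which gives $\Ocal(m+\Lambda_n)$ pieces. For each stratum, build an alias table that selects one of its pieces with probability proportional to length. An alias table for $k$ outcomes is built in $\Ocal(k)$ operations and sampled in $\Ocal(1)$ operations, both in the worst case \citep{walker1977,vose1991}.
\item Draw $2d_{n+1}$ proposals. For each point, select a piece and then a uniform position in it. All arms in the piece have intervals of the same length, so a subtraction, a division and a rounding identify the arm.
\end{enumerate}
The total is $\Ocal(md_n+\Lambda_n+md_{n+1})$ operations. This is $\Ocal(md_n)$, because $\Lambda_n\le md_n$ and $d_{n+1}\le d_n+1$. These steps do not read the current weights, so they can be spread evenly over the $d_n$ rounds. Initialization, including the preparation of window $1$, takes $\Ocal(K+md_1)=\Ocal(K)$ operations and is spread over $\lceil K/m\rceil$ rounds. This completes the proof of Theorem~\ref{thm:main}. \qed

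\section{A lower bound on the running time}\label{sec:lower}

Writing down an action takes $m$ operations. A learner might avoid this cost by announcing only the changes to its action and ignoring most of the feedback. A variant of the argument of \citet{auer2002} shows that it would then lose optimal regret.

\begin{proposition}
Suppose that, on every loss sequence, a learner reads at most $qT$ loss entries in expectation during $T$ rounds, where $qT\ge K$. Then $\Reg\ge\frac m{512}\sqrt{KT/q}$ in some environment. In particular, for $T\ge K$, regret $\Ocal(\sqrt{mKT})$ requires $\Omega(m)$ operations per round on average.
\end{proposition}

\begin{proof}
Let $\varepsilon=\frac1{32}\sqrt{K/(qT)}$. Declare each arm good independently with probability $m/K$. Losses are independent Bernoulli variables, with mean $\frac12-\varepsilon$ for good arms and $\frac12$ for the others.

Give each good arm a uniformly random color from $[m]$. Each color appears with probability $1-(1-1/K)^K\ge1-1/e$. Hence the best action contains at least $(1-1/e)m$ good arms in expectation.

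Let $N_i$ be the number of plays of arm $i$, and $O_i$ the number of its loss entries that are read. Write $\E_i^1$ and $\E_i^0$ for expectations given that $i$ is good and that it is not. By the chain rule, the KL divergence of the law of the learner's observations in the second case from that in the first is at most
\[
-\tfrac12\log(1-4\varepsilon^2)\,\E^0_i[O_i]\le4\varepsilon^2\E_i^0[O_i]\le8\varepsilon^2\E[O_i].
\]
Pinsker's inequality gives $\E_i^1[N_i]-\E_i^0[N_i]\le2\varepsilon T\sqrt{\E[O_i]}$. Since $\E[N_i]$ is a convex combination of the two expectations, the same bound holds for $\E_i^1[N_i]-\E[N_i]$. The expected number of plays of good arms is therefore
\[
\frac mK\sum_i\E_i^1[N_i]\le\frac mK\Big(mT+2\varepsilon T\sqrt{KqT}\Big)\le\frac9{16}mT.
\]
The pseudo-regret, averaged over the choice of good arms, is at least $(1-\frac1e-\frac9{16})\varepsilon mT\ge\varepsilon mT/16$.
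\end{proof}

\section{Discussion}

We have shown that optimal regret in both regimes can be attained, up to constants, in the time it takes to read the feedback. Drift control was developed to limit the damage done by a delay. When only the sampler is delayed, it allows the effect of the delay to be removed exactly.

The constants in our bounds are large, and we have not tried to optimize them. It would be useful to know whether the leading constants of Tsallis-INF are attainable in constant time. We have counted operations on real numbers and have not analyzed rounding errors. The stochastic bound assumes a unique best action, and removing this assumption remains open. Another question is whether time proportional to the size of an action suffices for paths, matchings or general matroids.

\small
\begin{thebibliography}{99}
\bibitem[Abernethy et al.(2015)]{abernethy2015} J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In \emph{NeurIPS}, 2015.
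\bibitem[Anantharam et al.(1987)]{anantharam1987} V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. \emph{IEEE Transactions on Automatic Control}, 1987.
\bibitem[Audibert and Bubeck(2009)]{audibert2009} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[Auer et al.(2002)]{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Bubeck and Slivkins(2012)]{bubeck2012} S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. In \emph{COLT}, 2012.
\bibitem[Cesa-Bianchi et al.(2016)]{cesa2016} N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.
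\bibitem[Chen et al.(2025)]{chen2025} B. Chen, J. Lee, and J. Honda. Geometric resampling in nearly linear time for follow-the-perturbed-leader with best-of-both-worlds guarantee in bandit problems. In \emph{ICML}, 2025.
\bibitem[Chen et al.(2026)]{chen2026} B. Chen, J. Lee, C. Kim, and J. Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv preprint, 2026.
\bibitem[Cutkosky and Orabona(2018)]{cutkosky2018} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem[Fang et al.(2020)]{fang2020} H. Fang, N. Harvey, V. Portella, and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. In \emph{ICML}, 2020.
\bibitem[Hagerup et al.(1993)]{hagerup1993} T. Hagerup, K. Mehlhorn, and J. I. Munro. Maintaining discrete probability distributions optimally. In \emph{ICALP}, 1993.
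\bibitem[Honda et al.(2023)]{honda2023} J. Honda, S. Ito, and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. In \emph{ALT}, 2023.
\bibitem[Lattimore et al.(2018)]{lattimore2018} T. Lattimore, B. Kveton, S. Li, and C. Szepesv\'ari. TopRank: a practical algorithm for online stochastic ranking. In \emph{NeurIPS}, 2018.
\bibitem[Madow(1949)]{madow1949} W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 1949.
\bibitem[Masoudian et al.(2022)]{masoudian2022} S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. In \emph{NeurIPS}, 2022.
\bibitem[Matias et al.(2003)]{matias2003} Y. Matias, J. S. Vitter, and W.-C. Ni. Dynamic generation of discrete random variates. \emph{Theory of Computing Systems}, 2003.
\bibitem[Sato and Ito(2025)]{sato2025} R. Sato and S. Ito. Fast EXP3 algorithms. arXiv preprint, 2025.
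\bibitem[Schlag(1998)]{schlag1998} K. H. Schlag. Why imitate, and if so, how? \emph{Journal of Economic Theory}, 1998.
\bibitem[Tzeng et al.(2024)]{tzeng2024} R.-C. Tzeng, N. Ohsaka, and K. Ariu. Matroid semi-bandits in sublinear time. In \emph{ICML}, 2024.
\bibitem[Vose(1991)]{vose1991} M. D. Vose. A linear algorithm for generating random numbers with a given distribution. \emph{IEEE Transactions on Software Engineering}, 1991.
\bibitem[Walker(1977)]{walker1977} A. J. Walker. An efficient method for generating discrete random variables with general distributions. \emph{ACM Transactions on Mathematical Software}, 1977.
\bibitem[Wei and Luo(2018)]{wei2018} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.
\bibitem[Zhan et al.(2025)]{zhan2025} J. Zhan, Y. Xin, C. Sun, and Z. Zhang. Follow-the-perturbed-leader nearly achieves best-of-both-worlds for the $m$-set semi-bandit problems. In \emph{NeurIPS}, 2025.
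\bibitem[Zhang(2026)]{zhang2026} M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
\bibitem[Zimmert et al.(2019)]{zimmert2019} J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. In \emph{ICML}, 2019.
\bibitem[Zimmert and Marinov(2024)]{marinov2024} J. Zimmert and T. V. Marinov. PRODuctive bandits: importance weighting no more. In \emph{NeurIPS}, 2024.
\bibitem[Zimmert and Seldin(2021)]{zimmert2021} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 2021.
\end{thebibliography}
\normalsize

\appendix

\section{Proofs of the Sampling and Regret Lemmas}

The logical order of the statements is Lemma~\ref{lem:step}, Lemma~\ref{lem:key}(a), Lemma~\ref{lem:sample}, and then the rest.

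\subsection{Proof of Lemma~\ref{lem:sample}}

Lemma~\ref{lem:step}(a) gives $\sum_i\bar x_i\le3m$. So there are at most $12m$ heavy arms, and $h\le1/8$. Each proposal has at most $24m$ nonzero entries, which gives the bound $60m$.

The interval of a light arm $i$ meets at most $\bar x_i/h+2$ strata. Hence every proposal satisfies
\[
0\le\xi_i\le\bar x_i+2h\le\tfrac12,\qquad\sum_i\xi_i=M.
\]
The proposals of round $t$ are generated from uniform variables that affect no action or loss before they are used. Under $\E_t$ they are therefore independent, with $\E_t[\xi_i]=\E_t[\xi_i']=\bar x_i$. In particular, $\E_t[\hat r]=\E_t[\hat r']=\bar r$.

\emph{Range.} By Lemma~\ref{lem:key}(a), every $r_i$ lies in $[\frac23,\frac43]$. So do $\bar r$, $\hat r$ and $\hat r'$, which are weighted averages of the $r_i$. Both parentheses in \eqref{eq:pi} thus lie in $[0,2]$, and $\pi_i\in[0,1]$.

\emph{Total.} The sum of $\pi_i$ over the light arms is
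\[
\frac M2(\hat r+\bar r-\hat r')+\frac M2(\hat r'+\bar r-\hat r)=M\bar r.
\]
Hence $\sum_{i=1}^K\pi_i=W_t$ for every outcome of the proposals.

\emph{Mean.} By independence, $\E_t[\xi_i(r_i+\bar r-\hat r')]=\bar x_ir_i=x_{t,i}$. The same holds with the proposals exchanged, so $\E_t[\pi_i]=x_{t,i}$.

The intervals used in systematic sampling are disjoint, lie in $[0,m)$, and have length at most one. Each of them contains one of the $m$ points with probability equal to its length. Therefore $|B_t|\le m$ and $\E_t[\mathbf 1(i\in B_t)]=\E_t[\pi_i]\min\{1,m/W_t\}=p_{t,i}$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Define the nonnegative potentials
\[
\Phi_0(y)=\int_y^\infty G(v)\,dv,\qquad\Phi_1(y)=\int_{-\infty}^y(1-G(v))\,dv,
\]
so that $\Phi_u'=u-G$ for $u\in\{0,1\}$. Let $\phi_0(x)=x^{1/2}$ and $\phi_1(x)=(1-x)^{2/3}$. We claim that, with $x=G(y)$,
\begin{equation}\label{eq:twobounds}
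P_u(y):=\Phi_u(y)-y\Phi_u'(y)\le2\phi_u(x),\qquad H(y):=\frac{(1+y^+)^2}{(1+|y|)^3}\le2\phi_u(x).
\end{equation}
Since $P_u'(y)=yG'(y)$ for $y\neq0$, the function $P_u$ is largest at zero, where $P_0(0)=\frac12$ and $P_1(0)=\frac14$. Also $H\le1$. This proves the claim when $u=0$, $y\le0$ and when $u=1$, $y\ge0$, because then $2\phi_u(x)\ge1$. When $u=0$ and $y\ge0$,
\[
P_0(y)=\frac1{2(1+y)}+\frac y{2(1+y)^2}\le\frac1{1+y}=H(y)=\sqrt{2x}.
\]
When $u=1$ and $y\le0$, we have $H(y)=2(1-x)$ and
\[
P_1(y)=\frac1{4(1-y)^2}+\frac{|y|}{2(1-y)^3}\le\frac3{4(1-y)^2}=\frac34\big(2(1-x)\big)^{2/3}.
\]
This proves \eqref{eq:twobounds}.

Fix an active round $t$ and an arm $i$, and drop these indices. Write $u=u_i^S$, $g=\ell_{t,i}+s_t$ and $\delta=y_{t+1,i}-y_{t,i}$. Lemma~\ref{lem:step}(a) gives $|g-\kappa y|\le5$ and $1/p\le3/x\le6(1+y^+)^2$. By Lemma~\ref{lem:sample},
\[
\E_t[\delta]=\eta(g-\kappa y),\qquad\E_t[\delta^2]\le150\,\eta^2(1+y^+)^2.
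\]
For $v\ne0$ we have $|G'(v)|\le\frac32(1+|v|)^{-3}$. By Lemma~\ref{lem:step}(b), every $v$ between $y$ and $y+\delta$ satisfies $1+|v|\ge0.988(1+|y|)$. So $|G'|\le2(1+|y|)^{-3}$ on this segment, and Taylor's formula with integral remainder gives
\[
\eta^{-1}\E_t[\Phi_u(y+\delta)]\le\eta^{-1}\Phi_u(y)+\Phi_u'(y)(g-\kappa y)+150\,\eta H(y).
\]
Now use $\eta^{-1}=100\sqrt\tau\le100\sqrt{\tau-1}+\kappa$, together with $\Phi_u\ge0$ and $\Phi_u'(y)=u-x$. Rearranging,
\begin{equation}\label{eq:onearm}
(x-u)g\le100\sqrt{\tau-1}\,\Phi_u(y)-100\sqrt\tau\,\E_t[\Phi_u(y+\delta)]+\underbrace{\kappa P_u(y)}_{penalty}+\underbrace{150\,\eta H(y)}_{stability}.
\end{equation}
By \eqref{eq:twobounds}, the last two terms sum to at most $203\,\phi_u(x)/\sqrt\tau$.

Let $\Psi_t=100\sqrt{\tau_t-1}\sum_i\Phi_{u_i^S}(y_{t,i})\ge0$. It does not change in idle rounds. In an active round $\tau_{t+1}=\tau_t+1$, so the first two terms on the right of \eqref{eq:onearm}, summed over the arms, equal $\Psi_t-\E_t[\Psi_{t+1}]$. Summing over rounds gives $V(S)\le\Psi_1+203\,Q(S)$.

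Finally, $\Phi_0(y_{1,i})=\sqrt{m/(2K)}$ and $\Phi_1(y_{1,i})\le\frac14+y_{1,i}\le\sqrt{K/(2m)}$. Since $\tau_0\le2\cdot10^4K/m$, we get $\Psi_1\le100\sqrt{\tau_0}\sqrt{2mK}\le2\cdot10^4K$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}

Fix $\beta>0$ and write $z=|x_{t,i}-u_i^*|\in[0,1]$. The values $\tau_t$ for $t\in\Act$ are distinct elements of $\{\tau_0+1,\dots,\tau_0+T\}$.

For $i\notin S^*$, completing the square gives $\sqrt{z/\tau}-\beta\Delta_iz\le1/(4\beta\Delta_i\tau)$. The sum over active rounds is at most $\log(1+T)/(4\beta\Delta_i)\le\log T/(\beta\Delta_i)$.

For $i\in S^*$, the expression $z^{2/3}\tau^{-1/2}-\beta\Delta_iz$ is positive only if $z^{1/3}<1/(\beta\Delta_i\sqrt\tau)$. It is therefore at most
\[
\min\big\{\tau^{-1/2},\ (\beta\Delta_i)^{-2}\tau^{-3/2}\big\}.
\]
This function of $\tau$ is decreasing, so its sum over active rounds is at most its integral over $(0,\infty)$, which equals $4/(\beta\Delta_i)$.

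Summing over the arms and taking expectations gives $Q(S^*)\le\beta Z+4R/\beta$. Taking the infimum over $\beta$ proves the lemma. \qed

\section{Proof of the Key Lemma}\label{app:key}

\subsection{The Effect of One Update (Lemma~\ref{lem:step})}

The definitions of $G$ and $\tau_0$ give
\[
(1+y^+)^2\le1/G(y)\le2(1+y^+)^2,\qquad\kappa_t\le\sqrt{m/K}<1,\qquad\eta_t/\kappa_t=10^{-4}.
\]
Let $U_t=\sum_i\max\{x_{t,i},m/K\}\ge W_t$. We show by induction that
\begin{equation}\label{eq:inv}
U_t\le3m\qquad\text{and}\qquad|y_{t,i}|\le3/\kappa_t\quad\text{for all }i.
\end{equation}
This holds at $t=1$, since $U_1=m$ and $0\le y_{1,i}\le\sqrt{K/m}$. Assume it at round $t$. Then $1+y_{t,i}^+\le4/\kappa_t$, so $x_{t,i}\ge\kappa_t^2/32\ge1/\tau_t$. This gives part (a) at round $t$.

\emph{Change of the score.} Parts (b) and (c) are trivial for an arm that is not updated. For an updated arm, drop the indices and let $\delta$ be its increment. By \eqref{eq:inv}, $|\ell+s-\kappa y|\le5$ and $1/p\le3/x\le6(1+y^+)^2$. Hence
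\begin{equation}\label{eq:delta}
|\delta|\le30\,\eta(1+y^+)^2\le120\,\frac\eta\kappa(1+y^+)=0.012\,(1+y^+),
\end{equation}
which is part (b).

\emph{Change of the weight.} For $v\ne0$ we have $|G'(v)|/G(v)\le3/(1+v^+)$. Between $y$ and $y+\delta$ we have $1+v^+\ge0.988(1+y^+)$. Therefore
\[
\Big|\log\frac{G(y+\delta)}{G(y)}\Big|\le\frac{3.04\,|\delta|}{1+y^+}.
\]
By the last bound in \eqref{eq:delta}, this is at most $0.037<\log\rho$. By the first bound, it is at most $92\,\eta(1+y^+)\le(\tau x)^{-1/2}$. This is part (c).

\emph{Induction step for the scores.} We have $|\delta|\le0.048/\kappa$. If $|y|\le2/\kappa$, then $|y+\delta|\le3/\kappa$. If $|y|>2/\kappa$, then $\delta$ and $y$ have opposite signs, because $|\ell+s|\le2$, and so $|y+\delta|\le|y|$. Since $\kappa_{t+1}\le\kappa_t$, the bound on the scores holds at $t+1$.

\emph{Induction step for the total weight.} If $W_t\le m$, then part (c) gives $U_{t+1}\le\rho m+m\le3m$. If $W_t>m$, then $s_t=1$, and a weight can increase only if $\kappa y>1$. Such a weight is below $\kappa^2/2\le m/(2K)$, and by part (c) it stays below $m/K$. Hence $U_{t+1}\le U_t$. \qed

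\subsection{Main Proof}

\emph{Part (a).} Condition \eqref{eq:active} holds at the start of the last active round of a window, and that round changes each weight by a factor of at most $\rho$. So $x_i^{(n)}/x_i^{(n-1)}\in[\rho^{-3},\rho^3]$. Rounding gives $x_i^{(n-1)}/\bar x_i\in[1,\rho)$. In an active round of window $n$, condition \eqref{eq:active} then yields
\[
x_{t,i}/\bar x_i\in[\rho^{-5},\rho^6]\subset[\tfrac23,\tfrac43].
\]

\emph{Part (b).} Fix a window $n$, condition on the history at its start, and put $\nu=\tau_0+n$. Every earlier window contains an active round, so $\tau_t\ge\nu$ throughout window $n$. If $d_n=1$, the window has no idle round. We may therefore assume $m<\Lambda_n$. We also have $d_n\le\Lambda_n$.

If the window contains an idle round, then the logarithm of the weight of some arm $i$ has moved by more than $2\log\rho$ within the window. Lemma~\ref{lem:step}(c) has two consequences for this arm. First, it was updated at least three times. Second, since $x_{t,i}\ge\rho^{-2}x_i^{(n)}$ at each of its updates,
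\[
2\log\rho<\frac{\rho\,d_n}{\sqrt{\nu x_i^{(n)}}},\qquad\text{which implies}\qquad x_i^{(n)}\le\frac{200\,d_n^2}\nu.
\]
Call an arm small if it satisfies the last inequality.

By Lemma~\ref{lem:sample} and \eqref{eq:active}, in each round of the window arm $i$ is updated with conditional probability at most $\rho^2x_i^{(n)}$. The probability of three or more updates is thus at most $\binom{d_n}3(\rho^2x_i^{(n)})^3\le d_n^3(x_i^{(n)})^3$. A union bound over the small arms, together with $\sum_ix_i^{(n)}\le3m$, shows that the window contains an idle round with probability at most
\[
d_n^3\sum_{i\text{ small}}\big(x_i^{(n)}\big)^3\le3m\,d_n^3\Big(\frac{200\,d_n^2}\nu\Big)^2.
\]
The window has $d_n$ rounds. So $m$ times its expected number of idle rounds is $\Ocal(m^2d_n^8/\nu^2)=\Ocal(\Lambda_n^{10}/\nu^2)$. The series $\sum_{\nu\ge2}\lceil\log_2\nu\rceil^{10}/\nu^2$ converges, and summing over the windows completes the proof. \qed

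\end{document}
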